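# Weakly Coupled Dynamic Programs Without the Square-Root Resource Violation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fluid policies of D'Aeth et al. control $n$ weakly coupled dynamic programs almost optimally, but they overrun the shared resources by $O(\sqrt{n\log n})$. Known remedies rely on extra structure, typically an action that consumes nothing. We assume only that a feasible policy exists. When populations and capacities grow proportionally, we give a deterministic policy that, with high probability, violates no constraint and retains the $O(\sqrt{n\log n})$ bound on the shortfall of the realized reward. For arbitrary instances, in which all $n$ programs may differ, we give a polynomial-time policy that earns a fraction $1-\epsilon$ of the optimum. With probability $1-\delta$, its violation is at most $\mathrm{poly}(T,L)\log(1/\delta)/\epsilon$ for $T$ periods and $L$ resources. This bound does not depend on $n$, on the numbers of states and actions, or on the transition probabilities. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the exponent of $1/\epsilon$ is optimal and the failure probability cannot be removed.

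**Keywords:** Weakly Coupled Dynamic Programs, Fluid Approximation, Resource Violation, Bicriteria Approximation.

## 1 Introduction

In a weakly coupled dynamic program (DP), many units evolve independently and draw on common resources. D'Aeth et al. (2023) model a national health system in this way, with patients as units and beds and staff as resources. They solve a fluid linear program (LP) and convert its solution into a deterministic policy and a randomized policy.

Their main guarantees are Theorems 2–5 in the preprint, whose numbering we use. For fixed patient types and population size $n$, Theorems 3 and 5 state that, with probability $1-O(1/n)$, the reward is at most $O(\sqrt{n\log n})$ below the optimum and the capacities are exceeded by at most $O(\sqrt{n\log n})$. Theorems 2 and 4 combine the same violation with a constant or zero loss in expected reward.

The violation arises because the fluid LP ignores fluctuations. If every unit can always be idled at no resource cost, an overrun is easily repaired. The general model offers no such option: admitted patients may have to stay, wards may be full by design, and constraints may impose minimum service levels. The optimal fluid solution can then create fluctuations that no later decision can offset.

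We show that the square-root violation can nevertheless be avoided. Our contributions are the following.

(i) Under proportional scaling, we reduce the violation in Theorems 3 and 5 of D'Aeth et al. to **zero**, with a reward bound of the same order (Theorem 1).

(ii) For every feasible instance, we obtain a fraction $1-\epsilon$ of the optimum in polynomial time, with a violation that is **independent of the population size** and of any condition number (Theorem 2).

(iii) We show that the exponent of $1/\epsilon$ in (ii) is optimal for polynomial-time policies, and that neither the loss of reward nor the failure probability can be dropped from it (Theorem 3).

We now relate these results to earlier work. Relaxations of weakly coupled DPs were developed by Hawkins (2003) and Adelman and Mersereau (2008). Feasible finite-horizon policies with loss $O(\sqrt n)$ are given by Brown and Smith (2020), Brown and Zhang (2023), Ghosh et al. (2023) and Gast et al. (2024). The loss drops to $O(1)$ under nondegeneracy (Brown and Zhang, 2023; Gast et al., 2024), and to $\mathrm{polylog}(n)$ for restless bandits with a unique fluid optimum (Yan et al., 2025). These results obtain feasibility from an idle action or from the special form of the bandit constraint. In those settings they already avoid violations, and we claim no improvement there. Zhang et al. (2025) and Hong et al. (2026) study the average-reward problem.

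For general constraints, Goldsztajn and Avrachenkov (2024) and Fu et al. (2026) give conditions under which feasible policies approach the LP bound. Their explicit constructions again concern bandits or resource allocation with an idle action. Without such structure the LP bound need not be approachable (Example 1). McMahan and Zhu (2024) approximate almost-sure constraints in a single DP, but their running time grows with the joint state space. We know of no earlier polynomial-time policy for the general model that is near-optimal and has violation $o(\sqrt n)$.

Several of our tools are borrowed. Section 3.1 combines facial reduction (Borwein and Wolkowicz, 1981) with the group relaxation of Gomory (1969). The trade-off between a loss $\epsilon$ and a violation $1/\epsilon$ is familiar for packing problems, where a fractional solution can be scaled down (Raghavan and Thompson, 1987). We round by the Shapley–Folkman argument (Aubin and Ekeland, 1976) and separate with barycentric spanners (Awerbuch and Kleinberg, 2008). Choosing between two random actions is in the spirit of Azar et al. (1999). The main new ingredient is Proposition 2, which turns the mere existence of a feasible policy into linear inequalities certifying that fluctuations can be offset.

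Section 2 states the model. Section 3 strengthens the fluid LP and presents the two policies. Section 4 gives the hardness results, and Section 5 discusses extensions. The proofs are in the appendix.

**Notation.** Absolute values, positive parts and inequalities of vectors are componentwise, and $\mathbf 1$ is the all-ones vector. The input size is the binary encoding length of the instance, whose data are rational. A draw from a rational distribution counts as one step.

## 2 Weakly Coupled Counting Dynamic Programs

We use the model of D'Aeth et al. To save indices, a state also records its group and its period.

**Definition 1 (Instance).** *There are $T$ periods and $L$ resources, and hence $d=TL$ constraints, with capacities $b\in\mathbb R^d$. Group $j\in\mathcal J$ has $n_j\ge1$ identical units, and $n=\sum_jn_j$. The states of period $t$ form a finite set $\mathcal S_t$, and its admissible state-action pairs form a finite set $\mathcal E_t$. Every state has an admissible action. A unit that takes the pair $e\in\mathcal E_t$ earns $r_e\ge0$ and consumes $c_e\in[0,1]^d$, where $c_e$ vanishes outside the coordinates of period $t$. If $t<T$, it then moves to $s\in\mathcal S_{t+1}$ with probability $p(s|e)$, independently of the other units.*

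Let $\mathcal S=\bigcup_{t=1}^T\mathcal S_t$ and $\mathcal E=\bigcup_{t=1}^T\mathcal E_t$. We treat the groups as the pairs of period $0$, so that $\mathcal E_0=\mathcal J$ and $p(\cdot|j)$ is the initial distribution of group $j$. A *successor* of $e$ is a state $s$ with $p(s|e)>0$. For a scalar or vector function $h$ on $\mathcal S$, put $Ph(e)=\sum_sp(s|e)h(s)$, with $Ph=0$ on $\mathcal E_T$. Let $\bar r$ bound the total reward of one unit.

Each unit takes exactly one pair per period, so any constraint coefficients can be shifted and scaled into $[0,1]$. Covering and equality constraints are therefore included.

Policies may be randomized and may depend on the history. If $\tilde\alpha_e$ units take the pair $e$, the reward and the violation are

$$\tilde\theta=\sum_{e\in\mathcal E}\tilde\alpha_er_e,\qquad \tilde v=\Big\|\Big(\sum_{e\in\mathcal E}\tilde\alpha_ec_e-b\Big)^+\Big\|_\infty .$$

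A policy is *feasible* if $\tilde v=0$ almost surely, and an instance is feasible if it has such a policy. We write $\theta^{\rm DP}$ for the largest expected reward of a feasible policy. D'Aeth et al. also impose the constraints in joint states that a policy never visits. Our convention admits more instances and gives a benchmark that is at least as large.

**Definition 2 (Flow).** *A flow is a vector $x\in\mathbb R_+^{\mathcal E}$, extended by $x_j=n_j$ on $\mathcal E_0$, such that*

$$\sum_ax_{(s,a)}=\sum_{e\in\mathcal E_{t-1}}p(s|e)\,x_e\qquad\text{for all $t$ and all } s\in\mathcal S_t .$$

*The flows form a polytope $\mathcal X$. The slack of $x$ is $z(x)=b-\sum_{e\in\mathcal E}x_ec_e$. A single-unit policy $\pi$ is induced by $x$ if $x_{(s,a)}=\pi(a|s)\sum_{a'}x_{(s,a')}$ for all pairs.*

If all units follow a policy induced by $x$, their expected counts are $x$. The fluid LP is

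$$\max\{r^\top x:\ x\in\mathcal X,\ z(x)\ge0\}.\tag{1}$$

The expected counts of any feasible policy are feasible in (1).

**Example 1.** There are $n=2N$ patients, and in period 2 there are two wards with $N$ beds each. In period 1, a patient is either assigned to a ward, for reward 1, or sent to a uniformly random ward, for reward 2. The fluid LP sends everybody at random and has value $2n$. Following it causes a violation of order $\sqrt n$. A feasible policy can send nobody at random, so $\theta^{\rm DP}=n$. A safety margin does not help, because any reduction of the capacities makes (1) infeasible.

## 3 Strengthened Fluid Approximations

Section 3.1 deletes the actions whose randomness cannot be offset exactly. Section 3.2 gives a quantitative counterpart that is uniform over all instances. Section 3.3 builds one policy on each construction.

### 3.1 Removing Unsafe Actions

Fix a base instance. Its *$N$-fold instance* multiplies $b$ and all $n_j$ by $N\in\mathbb N$. For this construction we clear denominators, so that $c$ and $b$ are integral. Starting from $E=\mathcal E$, repeat the following steps.

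1. Let $\mathcal F(E)$ be the set of feasible solutions of (1), for the base instance, that vanish outside $E$. Compute a relative interior point $y$ of $\mathcal F(E)$ and replace $E$ by its support. Call a constraint *tight* if it has no slack at $y$. Let $\hat c_e$ and $\hat b$ be the restrictions of $c_e$ and $b$ to the tight constraints.

2. Choose a reference pair $e(s)\in E$ at each state $s$ that occurs in $E$. Choose a reference successor $s(e)$ for each $e\in E\cup\mathcal E_0$ before period $T$. Define, backwards in time,
$$\hat Q(e)=\hat c_e+\hat V(s(e)),\qquad \hat V(s)=\hat Q(e(s)),\qquad \hat A(s,a)=\hat Q(s,a)-\hat V(s),$$
with $\hat Q(e)=\hat c_e$ in period $T$. Let $\Gamma_t$ be the lattice generated by the vectors $\hat A(e)$ for $e\in E$ in periods $t,\dots,T$, and let $\Gamma_{T+1}=\{0\}$.

3. Call a pair $e\in E\cup\mathcal E_0$ of period $t-1$ *unsafe* if it has a successor $s$ with $\hat V(s)-\hat V(s(e))\notin\Gamma_t$. Stop if no pair is unsafe. Otherwise, delete the unsafe pairs of the latest period that has any.

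Step 2 is well defined because all successors of pairs in $E\cup\mathcal E_0$ carry positive flow under $y$. For the final set $E$, let $\theta^{\rm safe}=\max\{r^\top x:x\in\mathcal F(E)\}$.

**Proposition 1.** *Suppose that the $N$-fold instance is feasible. Then $\mathcal F(E)$ never becomes empty, no element of $\mathcal E_0$ is deleted, and the procedure stops in polynomial time. Every feasible policy almost surely uses only pairs in the final set $E$. In particular, $\theta^{\rm DP}\le N\theta^{\rm safe}$.*

In Example 1, the procedure deletes the random assignment and recovers $\theta^{\rm DP}$ exactly.

### 3.2 Reserve Flows

We return to arbitrary instances with $c_e\in[0,1]^d$. For a flow $y$, a direction $\lambda\in\mathbb R^d$ and a function $h:\mathcal S\to\mathbb R$, define

$$F_t(y,h)=\sum_{e\in\mathcal E_{t-1}}y_e\sum_sp(s|e)\,|h(s)-Ph(e)|,$$

$$B_t(y,\lambda,h)=\sum_{\tau=t}^T\ \sum_{e=(s,a)\in\mathcal E_\tau}y_e\,|\lambda^\top c_e+Ph(e)-h(s)|.$$

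Think of $h$ as a forecast of a unit's future consumption in direction $\lambda$. Then $F_t$ measures how much the transitions into period $t$ disturb the forecast, and $B_t$ measures how much later decisions can move it. Both quantities are affine in $y$.

**Proposition 2.** *For every feasible instance, there are feasible solutions $x$ and $y$ of (1) with $r^\top x=\theta^{\rm DP}$, $x\le2y$ and*

$$F_t(y,h)\le8dT\,\big[B_t(y,\lambda,h)+|\lambda|^\top z(y)\big]\qquad\text{for all }t,\lambda,h.\tag{2}$$

We call $y$ a *reserve flow*. The proof exposes an optimal policy to shocks that are correlated across units but preserve each unit's transition probabilities. The policy stays feasible, so its expected counts record the decisions that offset those shocks.

To state the computational version, let $\pi$ be induced by $y$ and define

$$Q(e)=c_e+PV(e),\qquad V(s)=\sum_a\pi(a|s)Q(s,a),\qquad A(s,a)=Q(s,a)-V(s).\tag{3}$$

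Both $Q$ and $V$ take values in $[0,1]^d$. Put $\bar z=z(y)+2\cdot\mathbf 1$ and

$$f_t(\lambda)=F_t(y,\lambda^\top V),\qquad g_t(\lambda)=\sum_{e\in\mathcal E_t}y_e|\lambda^\top A(e)|,\qquad G_t(\lambda)=\sum_{\tau\ge t}g_\tau(\lambda)+|\lambda|^\top\bar z .$$

**Proposition 3.** *Given a feasible instance and $\zeta\in(0,1)$, one can compute flows $x,y$ and a policy $\pi$ induced by $y$ such that*

*(a) $r^\top x\ge(1-\zeta)\theta^{\rm DP}$;*

*(b) $z(x)\ge-\mathbf 1$, $z(y)\ge-\mathbf 1$, and $x_e\le2y_e+1/|\mathcal E|$ for all $e\in\mathcal E$;*

*(c) $f_t(\lambda)\le16d^2T\,G_t(\lambda)$ for all $t$ and $\lambda$.*

*The running time is polynomial in the input size and $\log(1/\zeta)$.*

### 3.3 Approximation Guarantees

#### 3.3.1 Deterministic Policies

The first policy follows an optimal flow in $\mathcal F(E)$, moved slightly towards the relative interior. In each period it changes a few actions so that the remaining imbalance in the tight constraints lies in the next lattice $\Gamma_{t+1}$.

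**Theorem 1 (No Violation).** *For every base instance there is a constant $C$ with the following property. Suppose that the $N$-fold instance is feasible, $\delta\in(0,1/2]$ and $N\ge C\ln(1/\delta)$. Then a deterministic policy achieves*

$$\tilde v=0\qquad\text{and}\qquad\tilde\theta\ge\theta^{\rm DP}-C\sqrt{N\ln(1/\delta)}$$

*with probability at least $1-\delta$. Its action counts are computable in time polynomial in the size of the base instance and $\log N$.*

For $\delta=1/N$, the reward bound and the confidence level have the same order as in Theorems 3 and 5 of D'Aeth et al., and the violation disappears. The order of the reward bound is best possible, since $N$ independent fair rewards already fall short by that much with probability above $1/N$. The constant $C$ depends on the conditioning of the base instance and can be large. The next result has no such dependence.

#### 3.3.2 Randomized Policies

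Fix $\epsilon,\delta\in(0,1/2]$ and apply Proposition 3 with $\zeta=\epsilon/4$. Set

$$\rho=\frac\epsilon4,\quad\gamma=\frac{\rho}{4T^2},\quad M=34d^2T,\quad\Lambda=3d+\Big\lceil\ln\frac{16T}{\delta}\Big\rceil,\quad R=\frac{80M\Lambda}{\gamma^2},\quad R'=136\Lambda .$$

Let $\mathcal Z_t=\{\sum_{e\in\mathcal E_t}\beta_eA(e):|\beta_e|\le y_e\}$ and $\mathcal B=\{u:|u|\le\bar z+R\mathbf 1\}$. The support function of $\mathcal Z_t$ is $g_t$.

Each unit $i$ independently receives a label $\ell_i$. The label is $0$ with probability $1-\rho$, and it is each of $1,\dots,T$ with probability $\rho/T$. Write $e_{ti}$ for the pair that unit $i$ takes in period $t$. The *reserve policy* acts as follows in period $t$.

1. **Sample.** Each unit draws a default pair $e^0_{ti}$ at its current state. Units with label $0$ use a policy induced by $x$, and the others use $\pi$. Each unit with label $t$ also draws an independent alternative $e^1_{ti}$ from $\pi$. Put $\Delta_{ti}=Q(e^1_{ti})-Q(e^0_{ti})$ if $\ell_i=t$, and $\Delta_{ti}=0$ otherwise.

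2. **Plan.** Compute the new forecast error
$$\Xi_t=\sum_i\big[Q(e^0_{ti})-PV(e_{t-1,i})\big]-(1-\rho)\sum_{e\in\mathcal E_t}x_eA(e).$$
Find a decomposition $-\Xi_t=u_{t0}+\sum_{\tau=t}^Tu_{t\tau}$ with $u_{t0}\in\gamma\mathcal B$ and $u_{t\tau}\in\gamma\mathcal Z_\tau$.

3. **Correct.** The correction due now is $u_t=\sum_{\tau=1}^tu_{\tau t}$. Find $\beta\in[0,1]^n$ with $\|\sum_i\beta_i\Delta_{ti}-u_t\|_\infty\le R'$. Keeping $\sum_i\beta_i\Delta_{ti}$ fixed, move $\beta$ to a vertex, which has at most $d$ fractional entries. The units with $\ell_i=t$ and $\beta_i=1$ take their alternative, and all others take their default.

Steps 2 and 3 are LPs. If one of them is infeasible, all units take their defaults from then on.

**Theorem 2 (Population-Independent Violation).** *On every feasible instance, the reserve policy satisfies $\mathbb E[\tilde\theta]\ge(1-\epsilon)\theta^{\rm DP}$. With probability at least $1-\delta$, it also satisfies*

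$$\tilde v\le C_0\,\frac{L^2T^6\,\big(TL+\ln(1/\delta)\big)}{\epsilon}\qquad\text{and}\qquad\tilde\theta\ge(1-\epsilon)\theta^{\rm DP}-\frac{\bar r\ln(2/\delta)}{\epsilon},$$

*where $C_0$ is an absolute constant. Its running time is polynomial in the input size, $n$, and the encoding lengths of $\epsilon$ and $\delta$.*

For fixed $T$ and $L$, the choice $\epsilon=1/\log n$ and $\delta=1/n$ gives an asymptotically optimal policy with violation $O(\log^2n)$. This holds even if every group has a single unit, in which case the probability bounds of D'Aeth et al. are vacuous.

## 4 Limits of Efficient Policies

Unlike Theorem 4 of D'Aeth et al., our policies give up some expected reward. The next result shows that this price cannot be avoided in a uniform guarantee.

**Theorem 3.** *Fix $\nu\in(0,1)$ and a polynomial $q$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no policy that runs in time polynomial in the input size, $n$, $1/\epsilon$ and $1/\delta$ offers any one of the following guarantees for all $\epsilon,\delta$ and all feasible instances with $T=2$:*

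*(a) $\mathbb E[\tilde\theta]\ge(1-\epsilon)\theta^{\rm DP}$, and $\tilde v\le q(|\mathcal E|,L,1/\delta)\,\epsilon^{-\nu}$ with probability at least $1-\delta$;*

*(b) $\mathbb E[\tilde\theta]\ge\theta^{\rm DP}$, and $\tilde v\le q(|\mathcal E|,L,1/\delta)\,n^{\nu/2}$ with probability at least $1-\delta$;*

*(c) $\mathbb E[\tilde\theta]\ge(1-\epsilon)\theta^{\rm DP}$, and $\tilde v\le q(|\mathcal E|,L,1/\epsilon)\,n^{\nu}$ almost surely.*

By Hoeffding's inequality, the randomized policy of D'Aeth et al. has $\tilde v\le\sqrt{n\ln(d/\delta)/2}$ with probability at least $1-\delta$. Together with Theorem 2, a relative loss $\epsilon$ is thus compatible with a violation of order $\min\{1/\epsilon,\sqrt n\}$, up to factors polynomial in $T$, $L$ and $\log(1/\delta)$. Parts (a) and (b) show that neither exponent can be lowered.

## 5 Extensions

**Bounds on Every Sample Path.** Suppose, as under the convention of D'Aeth et al., that every joint state admits an action within the capacities. Then Theorem 3(c) is no obstacle.

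**Corollary 1.** *Under this assumption, the violation bound of Theorem 2 can be made to hold surely, in polynomial time, at an additional loss of at most $\delta n\bar r$ in expected reward. Given an oracle that returns an action within the capacities, the policy of Theorem 1 can be made feasible, with expected loss $O(\sqrt{N\log N})$.*

**Dependence on the Dimensions.** We have not optimized the polynomial in Theorem 2, and it is too large to be informative for a 52-week case study. Some polynomial dependence on $L$ is necessary. For systems of $O(n)$ sets on $n$ points, it is NP-hard to distinguish discrepancy $0$ from discrepancy $\Omega(\sqrt n)$ (Charikar et al., 2011). This excludes a violation of $o(\sqrt L)$ already for $T=1$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The best exponents of $T$ and $L$ remain open.

## Appendix: Proofs

Throughout, $s_{ti}$ and $e_{ti}$ denote the state and the pair of unit $i$ in period $t$.

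**Proof of Proposition 1.** We show that a feasible policy uses only pairs in $E$ at every stage of the procedure. Suppose this holds before Step 1. The expected counts of the policy, divided by $N$, then lie in $\mathcal F(E)$. Any variable or slack that vanishes at $y$ vanishes on all of $\mathcal F(E)$. Counts and slacks are nonnegative, so almost surely the policy stays in the support of $y$ and meets every tight constraint with equality.

Suppose that no pair of period $t$ or later is unsafe. Along every possible trajectory that uses pairs in $E$,

$$\sum_{\tau\ge t}\hat c_{e_\tau}\equiv\hat Q(e_t)\pmod{\Gamma_{t+1}},\qquad\hat Q(e_t)\equiv\hat V(s_t)\pmod{\Gamma_t}.\tag{4}$$

The second congruence holds by the definition of $\Gamma_t$. The first is trivial in period $T$. It follows for earlier periods by backward induction, because $\sum_{\tau>t}\hat c_{e_\tau}\equiv\hat V(s_{t+1})\equiv\hat V(s(e_t))$ modulo $\Gamma_{t+1}$. Summing (4) over the units gives, almost surely,

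$$\sum_i\hat V(s_{ti})\equiv N\hat b-\sum_i\sum_{\tau=1}^{t-1}\hat c_{e_{\tau i}}\pmod{\Gamma_t}.\tag{5}$$

Now let $t-1$ be the latest period with an unsafe pair $e$, and let $s$ be a successor that witnesses this. Suppose that some unit takes $e$ after a history of positive probability. Fix possible outcomes for all other units. Both $s$ and $s(e)$ remain possible for this unit. They give the same right-hand side in (5) but incongruent left-hand sides, a contradiction.

Hence $e$ is never used. In particular $e\notin\mathcal E_0$, since every group has a unit. Each round except the last deletes a pair, and each round needs only linear programming and lattice membership tests, which take polynomial time (Schrijver, 1986). □

**Proof of Proposition 2.** Fix an optimal feasible policy, and let $x$ be its expected counts.

*Correlated shocks.* For a sign pattern $w\in\{-1,1\}^{\mathcal E_{t-1}\times\mathcal S_t}$, let $\bar w(e)=\sum_sp(s|e)w(e,s)$ and

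$$p^{\pm w}(s|e)=p(s|e)\Big[1\pm\tfrac12\big(w(e,s)-\bar w(e)\big)\Big].$$

These are transition kernels whose average is $p$. Let $\mu=(\mu_1,\dots,\mu_T)$ consist of distributions over the sign patterns, and put $\eta=1/(2T)$.

Modify the system as follows. Independently for each $t$, a shock occurs with probability $\eta$. In that case we draw $w\sim\mu_t$ and a fair sign, and all units move into period $t$ independently according to $p^{\pm w}$. Without a shock they move according to $p$. Run the fixed policy in this system without revealing the shocks to it, and let $y(\mu)$ be its expected counts.

The map $\mu\mapsto y(\mu)$ is continuous. Each shock is independent of the past and averages to $p$, so $y(\mu)$ is a flow. Every history that is possible with shocks is also possible without them. Hence the realized slack $\tilde z=b-\sum_e\tilde\alpha_ec_e$ is nonnegative, and $z(y(\mu))=\mathbb E[\tilde z]\ge0$. With probability $(1-\eta)^T\ge1/2$ no shock occurs, so $y(\mu)\ge x/2$.

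*Shocks are offset.* Write $y=y(\mu)$ and fix $t,\lambda,h$. For a pattern $w$ of period $t$, define

$$\phi_w(h)=\sum_{e\in\mathcal E_{t-1}}y_e\sum_sp(s|e)\,w(e,s)\,\big(h(s)-Ph(e)\big).$$

This is linear in $h$, and $F_t(y,h)=\max_w|\phi_w(h)|$. For $e=(s,a)$, put $\beta_e=\lambda^\top c_e+Ph(e)-h(s)$. Also put $\tilde m_\tau=\sum_i[h(s_{\tau i})-Ph(e_{\tau-1,i})]$. Telescoping along each trajectory gives

$$\lambda^\top(b-\tilde z)=\sum_jn_jPh(j)+\sum_{\tau=1}^T\tilde m_\tau+\sum_{e\in\mathcal E}\tilde\alpha_e\beta_e .$$

Let $\chi=0$ if period $t$ has no shock, and let $\chi=\pm\operatorname{sign}\phi_w(h)$ if its shock is $(w,\pm)$. Multiply the identity by $\chi$ and take expectations.

The variable $\chi$ has mean zero and is independent of all periods before $t$, so the constants and the terms of those periods vanish. The terms $\tilde m_\tau$ with $\tau>t$ vanish because they have mean zero given the past and its shocks. Finally, $\mathbb E[\chi\tilde m_t]=\frac\eta2\sum_w\mu_t(w)|\phi_w(h)|$. Since $|\chi|\le1$ and $\tilde z\ge0$, we obtain

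$$\sum_w\mu_t(w)|\phi_w(h)|\le4T\,\big[B_t(y,\lambda,h)+|\lambda|^\top z(y)\big].\tag{6}$$

*Choosing the shocks.* Given a single-unit policy $\pi$ and a family $\mu$, compute $V$ from $\pi$ by (3), and compute $\phi_w$ from $y=y(\mu)$. Map $(\pi,\mu)$ to the set of all $(\pi',\mu')$ such that $\pi'$ is induced by $y$ and

$$F_t(y,\lambda^\top V)\le d\sum_w\mu'_t(w)|\phi_w(\lambda^\top V)|\qquad\text{for all }t,\lambda.\tag{7}$$

This correspondence has convex values and a closed graph.

Its values are nonempty. Indeed, among the linear functionals $\lambda\mapsto\phi_w(\lambda^\top V)$, choose a basis of their span with maximal volume. It has at most $d$ elements. By Cramer's rule, every other functional has coefficients in $[-1,1]$ in this basis. The uniform distribution on the corresponding patterns therefore satisfies (7). If the span is trivial, any distribution does.

Kakutani's theorem now gives $(\pi,\mu)$ such that $\pi$ is induced by $y=y(\mu)$ and (7) holds with $\mu'=\mu$.

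*Conclusion.* Fix $t,\lambda,h$, and put $u=\lambda^\top V-h$ and $B=B_t(y,\lambda,h)$. By (3),

$$u(s)=\sum_a\pi(a|s)\big[\beta_{(s,a)}+Pu(s,a)\big].$$

So $u(s)$ is the expected sum of the $\beta_e$ along a trajectory of $\pi$ that starts in $s$. As $\pi$ generates the counts $y$, we get $\sum_{(s,a)\in\mathcal E_t}y_{(s,a)}|u(s)|\le B$. Consequently $|\phi_w(u)|\le F_t(y,u)\le2B$ for all $w$. By (7),

$$F_t(y,h)\le F_t(y,\lambda^\top V)+2B\le d\sum_w\mu_t(w)|\phi_w(h)|+(2d+2)B .$$

Inserting (6) and using $4dT+2d+2\le8dT$ proves (2). □

**Proof of Proposition 3.** Decrease $\zeta$ so that $\zeta\le1/(n|\mathcal E|)$. Take $(x^*,y^*)$ from Proposition 2 and let

$$\mathcal P=(1-\zeta)(x^*,y^*)+\zeta(\mathcal X\times\mathcal X).$$

Feasibility implies $b\ge0$, so every flow has slack at least $-n\mathbf 1$. Its entries are at most $n$. Hence every $(x,y)\in\mathcal P$ satisfies (a), (b) and $z(y)+2\cdot\mathbf 1\ge(1-\zeta)z(y^*)+\mathbf 1$.

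Let $h=\lambda^\top V$ for any function $V:\mathcal S\to[0,1]^d$. Then $F_t(y',h)\le n\|\lambda\|_1$ for every flow $y'$. Together with (2), this shows that all points of $\mathcal P$ satisfy the linear inequality

$$F_t(y,h)\le8dT\,\big[B_t(y,\lambda,h)+|\lambda|^\top(z(y)+2\cdot\mathbf 1)\big].\tag{8}$$

We next give an oracle that either separates a query $(x,y)$ from $\mathcal P$ or certifies (b) and (c). It first tests (b) and membership in $\mathcal X\times\mathcal X$. If these hold, it computes an induced policy $\pi$ and the quantities (3). Since $\bar z\ge\mathbf 1$, each $G_t$ is a norm, and linear optimization over its unit ball is an LP.

We use the following result of Awerbuch and Kleinberg (2008). For a compact set that spans $\mathbb R^d$, polynomially many linear optimizations over the set yield $d$ of its elements that represent every element with coefficients in $[-2,2]$. Let $\lambda^1,\dots,\lambda^d$ be such elements for the unit ball of $G_t$.

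If $f_t(\lambda^k)>8dT\,G_t(\lambda^k)$ for some $t$ and $k$, the query violates (8) with $\lambda=\lambda^k$ and $h=\lambda^\top V$. The oracle returns that inequality. Otherwise the seminorm $f_t$ is at most $2d\cdot8dT$ on the unit ball of $G_t$, for every $t$. This is (c), and the oracle accepts.

Run the central-cut ellipsoid method (Grötschel et al., 1988, Section 3.2) in the affine hull of $\mathcal X\times\mathcal X$. At an accepted query $(x,y)$, record it and keep the half-space $\{(x',y'):r^\top x'\ge r^\top x\}$. If the objective is constant on $\mathcal X$, stop at the first accepted query.

The set $\mathcal P$ is a copy of a rational polytope scaled by $\zeta$. After polynomially many steps, the ellipsoid therefore has smaller volume than $\mathcal P$, and some point of $\mathcal P$ has been cut off. Only an objective cut can do so, and the query recorded at that cut satisfies (a). □

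**Proof of Theorem 1.** Use the final objects of Section 3.1, and let $x^*$ attain $\theta^{\rm safe}$. Put $\omega=\lceil\sqrt{N\ln(1/\delta)}\rceil$. For a constant $\kappa$ chosen below, define the target

$$\bar x=(N-\kappa\omega)\,x^*+\kappa\omega\,y .$$

If $N\ge4\kappa^2\ln(1/\delta)$, then $\bar x/N\in\mathcal F(E)$. In this proof, the constants in $O(\cdot)$ depend only on the base instance, and not on $\kappa$, $N$ or $\delta$.

Let $\tilde\sigma_s$ count the units in state $s$, and set $\tilde\alpha_j=Nn_j$ on $\mathcal E_0$. Apply Hoeffding's inequality conditionally on the past, and take a union bound over $\mathcal S$. Under any policy, with probability at least $1-\delta$,

$$\Big|\tilde\sigma_s-\sum_{e\in\mathcal E_{t-1}}p(s|e)\tilde\alpha_e\Big|=O(\omega)\qquad\text{for all $t$ and all }s\in\mathcal S_t.\tag{9}$$

We specify the policy while (9) holds. After a failure it acts arbitrarily. We maintain two properties at the start of period $t$. First, all earlier counts are supported on $E$ and lie within $O(\omega)$ of $\bar x$. Second,

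$$D_t:=\sum_{\tau=1}^{t-1}\sum_{e\in\mathcal E_\tau}\tilde\alpha_e\hat c_e+\sum_{s\in\mathcal S_t}\tilde\sigma_s\hat V(s)-N\hat b\ \in\ \Gamma_t .$$

For $t=1$ this is (5), which holds for every possible initial state because the instance is feasible.

Consider period $t$ and write $E_t=E\cap\mathcal E_t$. Provisionally assign $\alpha_e=\lfloor\bar x_e\rfloor$ units to each non-reference pair in $E_t$, and assign the balance of each $\tilde\sigma_s$ to $e(s)$. By (9), $|\alpha_e-\bar x_e|=O(\omega)$. The vector

$$D':=D_t+\sum_{e\in E_t}\alpha_e\hat A(e)=\sum_{\tau=1}^{t-1}\sum_{e\in\mathcal E_\tau}\tilde\alpha_e\hat c_e+\sum_{e\in E_t}\alpha_e\hat Q(e)-N\hat b$$

lies in $\Gamma_t$. Let $\bar D$ be the last expression with all counts replaced by $\bar x$. Then $\|D'-\bar D\|_\infty=O(\omega)$.

Average the first congruence in (4) over the trajectories of a policy induced by $\bar x$. Since $\sum_e\bar x_e\hat c_e=N\hat b$, this shows that $\bar D$ lies in the real span of $\Gamma_{t+1}$. Rounding its coordinates in a lattice basis gives $D''\in\Gamma_{t+1}$ with $\|D''-\bar D\|_\infty=O(1)$. Thus $D'-D''$ is an element of $\Gamma_t$ of norm $O(\omega)$.

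Fix a basis of $\Gamma_t$ and an integer representation of each basis vector by the generators. Expanding $D'-D''$ in this basis yields integers $k_e$ with $|k_e|=O(\omega)$ and

$$D'-D''=\sum_{\tau\ge t}\sum_{e\in E_\tau}k_e\hat A(e).$$

The policy sets $\tilde\alpha_e=\alpha_e-k_e$ for the non-reference pairs in $E_t$ and again assigns the balance to the reference pairs. These counts lie within $O(\omega)$ of $\bar x$. Since $\bar x_e\ge\kappa\omega y_e$ and $y_e>0$ on $E$, they are nonnegative if $\kappa$ is large enough.

As $\hat A$ vanishes on reference pairs,

$$D_t+\sum_{e\in E_t}\tilde\alpha_e\hat A(e)=D''+\sum_{\tau>t}\sum_{e\in E_\tau}k_e\hat A(e)\in\Gamma_{t+1}.$$

For $t=T$, the left-hand side is $D_{T+1}$. For $t<T$, it differs from $D_{t+1}$ by $\sum_i[\hat V(s_{t+1,i})-\hat V(s(e_{ti}))]$, which lies in $\Gamma_{t+1}$ because no pair is unsafe. This completes the induction.

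In the end $D_{T+1}=0$, so all tight constraints hold with equality. Any other constraint $l$ has slack at least $\kappa\omega z_l(y)$ at $\bar x$, with $z_l(y)>0$. It is therefore satisfied if $\kappa$ is large enough. By Proposition 1,

$$\tilde\theta\ge r^\top\bar x-O(\omega)\ge\theta^{\rm DP}-\kappa\omega\theta^{\rm safe}-O(\omega).$$

The lattice bases and their representations are computable in polynomial time through Hermite normal forms (Schrijver, 1986, Chapter 5). Each period multiplies the error constants by a computable number of polynomial encoding length. Hence $\kappa$ and all decisions are computable in the stated time. □

The proof of Theorem 2 rests on two lemmas. They use Bernstein's inequality in the following form. If the $Y_i$ are independent, $|Y_i-\mathbb EY_i|\le a$ and $\sum_i\operatorname{Var}Y_i\le\sigma^2$, then

$$\mathbb P\Big[\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\ge u\Big]\le2\exp\Big(-\frac{u^2}{2\sigma^2+au}\Big).\tag{10}$$

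They also use that the unit sphere of any norm on $\mathbb R^d$ has a net of radius $\varrho$ with at most $(1+2/\varrho)^d$ points.

We generate all randomness in advance, independently across units. A unit with label $0$ receives one trajectory. A unit with label $t\ge1$ receives two *potential trajectories*, each with the law of $\pi$. They agree up to the state of period $t$ and are conditionally independent afterwards. Step 3 selects which of them is realized.

**Lemma 1.** *For each $t$, with probability at least $1-6\cdot5^de^{-\Lambda}$, we have $-\Xi_t\in\gamma(\mathcal B+\mathcal Z_t+\dots+\mathcal Z_T)$.*

**Proof of Lemma 1.** The set in parentheses has the support function $H(\lambda)=G_t(\lambda)+R\|\lambda\|_1$, which is a norm. Fix $\lambda$ with $H(\lambda)=1$ and put $X_i=\lambda^\top[Q(e^0_{ti})-PV(e_{t-1,i})]$. Then $|X_i|\le1/R$ and

$$|X_i|\le\big|\lambda^\top(V(s_{ti})-PV(e_{t-1,i}))\big|+\big|\lambda^\top A(e^0_{ti})\big|.\tag{11}$$

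*Units with label $0$.* Let $Y_i=X_i$ if $\ell_i=0$, and $Y_i=0$ otherwise. These variables are independent, and their means sum to $(1-\rho)\sum_{e\in\mathcal E_t}x_e\lambda^\top A(e)$. By (11) and Proposition 3(b) and (c),

$$\sum_i\mathbb E|Y_i|\le2f_t(\lambda)+2g_t(\lambda)+\|\lambda\|_1\le(32d^2T+2)\,G_t(\lambda)\le M .$$

Apply (10) with $a=2/R$, $\sigma^2=M/R$ and $u=\gamma/4$. Their centered sum is at most $\gamma/4$ in absolute value, except with probability $2e^{-\Lambda}$.

*The other units.* Condition on the labels and on everything revealed up to the end of period $t-1$. The $X_i$ with $\ell_i\ne0$ are then independent with mean zero. The conditional mean of $|X_i|$ is $k(e_{t-1,i})$ for a deterministic function $k$ with values in $[0,1/R]$. By (11),

$$\sum_{e\in\mathcal E_{t-1}}y_ek(e)\le f_t(\lambda)+g_t(\lambda)\le M/2 .$$

Let $W=\sum_{i:\ell_i\ne0}k(e_{t-1,i})$, and let $\bar W$ be the same sum taken over both potential trajectories of each unit. Then $W\le\bar W$. Moreover, $\bar W$ is a sum of independent terms in $[0,2/R]$ and has mean at most $M$. By (10) with $\sigma^2=2M/R$ and $u=M$,

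$$\mathbb P[W>2M]\le2e^{-MR/6}\le2e^{-\Lambda}.$$

On the event $W\le2M$, apply (10) conditionally with $a=1/R$, $\sigma^2=2M/R$ and $u=\gamma/4$. The exponent is at least $\gamma^2R/(80M)=\Lambda$.

Altogether, $|\lambda^\top\Xi_t|\le\gamma/2$ except with probability $6e^{-\Lambda}$. If this bound holds on a net of radius $1/2$ in the unit sphere of $H$, then $|\lambda^\top\Xi_t|\le\gamma H(\lambda)$ for all $\lambda$. This is the claimed membership. □

**Lemma 2.** *For each $t$, with probability at least $1-2\cdot17^de^{-\Lambda}$,*

$$T\gamma\,\mathcal Z_t\subseteq\Big\{\sum_i\beta_i\Delta_{ti}:\beta\in[0,1]^n\Big\}+[-R',R']^d .$$

**Proof of Lemma 2.** The first set on the right has the support function $\hat g(\lambda)=\sum_i(\lambda^\top\Delta_{ti})^+$. It suffices to show that $T\gamma\,g_t\le\hat g+R'\|\cdot\|_1$.

No correction touches a unit with label $t$ before period $t$. The vectors $\Delta_{ti}\in[-1,1]^d$ are therefore independent, and each has a symmetric law. Averaging over the default pair and using Jensen's inequality gives

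$$\psi(\lambda):=\mathbb E[\hat g(\lambda)]=\tfrac12\sum_i\mathbb E|\lambda^\top\Delta_{ti}|\ge\frac{\rho}{2T}\,g_t(\lambda)=2T\gamma\,g_t(\lambda).$$

Consider the norm $\Psi=\psi+R'\|\cdot\|_1$. If $\Psi(\lambda)=1$, the terms of $\hat g(\lambda)$ lie in $[0,1/R']$ and their variances sum to at most $1/R'$. By (10), $|\hat g(\lambda)-\psi(\lambda)|\le1/8$ except with probability $2e^{-R'/136}=2e^{-\Lambda}$.

Suppose that this bound holds on a net of radius $1/8$ in the unit sphere of $\Psi$. Since $\hat g$ is sublinear, its maximum $m$ on the sphere satisfies $m\le9/8+m/8$, so $m\le9/7$. For $\lambda$ on the sphere and a nearest net point $\lambda'$,

$$\hat g(\lambda)\ge\hat g(\lambda')-\frac m8\ge\psi(\lambda)-\frac14-\frac m8\ge\psi(\lambda)-\frac12 .$$

By homogeneity, $\hat g\ge\psi-\Psi/2\ge T\gamma\,g_t-R'\|\cdot\|_1$. □

**Proof of Theorem 2.** The events of Lemmas 1 and 2 hold for all $t$ except with probability $8Te^{3d-\Lambda}\le\delta/2$. On these events, Step 2 always succeeds. So does Step 3, because $u_t\in T\gamma\mathcal Z_t$.

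Let $U_t$ be the sum of $\Delta_{ti}$ over the units that take their alternative. Rounding affects at most $d$ units, so $\|U_t-u_t\|_\infty\le R'+d$. By (3), the total consumption telescopes to

$$\sum_e\tilde\alpha_ec_e=\sum_jn_jPV(j)+\sum_{t,i}\big[Q(e_{ti})-PV(e_{t-1,i})\big]=\sum_jn_jPV(j)+(1-\rho)\sum_{e\in\mathcal E}x_eA(e)+\sum_t(\Xi_t+U_t).$$

The flow equations give $\sum_jn_jPV(j)=b-z(y)$ and $\sum_ex_eA(e)=z(y)-z(x)$. Step 2 gives $\sum_t\Xi_t=-\sum_t(u_{t0}+u_t)$. Therefore

$$\begin{aligned}\sum_e\tilde\alpha_ec_e-b&=-(1-\rho)z(x)-\rho z(y)-\sum_tu_{t0}+\sum_t(U_t-u_t)\\&\le2\cdot\mathbf 1-\rho\bar z+T\gamma(\bar z+R\mathbf 1)+T(R'+d)\mathbf 1 .\end{aligned}$$

Since $T\gamma\le\rho$, we conclude that

$$\tilde v\le2+\frac{320\,T^3M\Lambda}{\rho}+137\,T\Lambda=O\Big(\frac{L^2T^6\Lambda}{\epsilon}\Big),$$

which is the claimed bound.

The units with label $0$ are never corrected. Their total reward is a sum of independent variables in $[0,\bar r]$ with mean $m=(1-\rho)r^\top x\ge(1-\epsilon/2)\theta^{\rm DP}$. All other rewards are nonnegative, which proves the bound in expectation. By the Chernoff bound, with probability at least $1-\delta/2$,

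$$\tilde\theta\ge m-\sqrt{2\bar rm\ln(2/\delta)}\ge\Big(1-\frac\epsilon2\Big)m-\frac{\bar r\ln(2/\delta)}{\epsilon}.$$

A union bound gives both guarantees together. After Proposition 3 has been applied, the policy solves $O(T)$ LPs of polynomial size. □

**Proof of Theorem 3.** We use constraint coefficients in $\{-1,0,1\}$. Normalizing them changes violations by a factor of at most $2$. Let $v$ denote the promised violation bound in the original units.

*Parts (a) and (b).* Take a 3-CNF formula with $m$ variables, and create $N$ units per variable. In period 1, each unit chooses one of the two literals of its variable. Let $X_l$ count the units that choose the literal $l$. For each clause, the sum of $X_l$ over its literals must be at least $N$.

Each of these units then receives an independent fair sign. Let $S_l$ be the sum of the signs of the units that chose $l$. Every literal also has $N$ helper units. In period 2, a helper either rests, for reward 1, or works, for reward 0. There are no other rewards. The number $W_l$ of working helpers must satisfy $W_l\ge\pm S_l$. Thus $\tilde\theta=2mN-\sum_lW_l$.

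Set $\epsilon=1/(100m\sqrt N)$ and $\delta=(100m)^{-2}$. In both (a) and (b), $v$ is at most $N^{\nu/2}$ times a polynomial in the size of the formula. A sufficiently large square $N$ of polynomial magnitude therefore gives $v\le\sqrt N/(100m)$.

By Stirling's formula, a sum of $k$ fair signs has mean absolute value $\sqrt{2k/\pi}+O(1)$. Put $a=\sqrt{2N/\pi}$ and suppose that the formula is satisfiable. Choosing only true literals is feasible and gives $\theta^{\rm DP}\ge2mN-ma-O(m)$. The reward guarantee then implies

$$\mathbb E\sum_lW_l\le ma+2\epsilon mN+O(m).$$

Let $\mathcal M$ be the event that some $X_l$ lies in $[N/4,3N/4]$. The function $\sqrt u+\sqrt{1-u}$ is at least $1$ on $[0,1]$ and at least $4/3$ on $[1/4,3/4]$. Outside an event of probability $\delta$, we have $W_l\ge|S_l|-v$. By the Cauchy–Schwarz inequality, that event contributes at most $\sqrt{\delta N}$ to each $\mathbb E|S_l|$. Hence

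$$\mathbb E\sum_lW_l\ge a\big(m+\mathbb P[\mathcal M]/3\big)-2mv-2m\sqrt{\delta N}-O(m).$$

The two bounds give $0.26\sqrt N\,\mathbb P[\mathcal M]\le0.06\sqrt N+O(m)$. So $\mathbb P[\mathcal M]\le1/4$ once $N/m^2$ is large.

With probability at least $1/2$, the event $\mathcal M$ fails and the violation is at most $v\le N/4$. Every clause then has a literal with $X_l\ge N/4$, and thus with $X_l>3N/4$. The majority literals form a satisfying assignment. Simulating period 1 under a polynomial time limit and checking this assignment decides 3-SAT in randomized polynomial time.

*Part (c).* Take a simple graph with $m$ vertices and $k$ edges, and a threshold $K\ge1$. Create $N$ units per vertex. In period 1, each unit either participates, for reward 1, or abstains, for reward 0. Each participant becomes active with probability $1/2$. Let $Y_u$ count the active units of vertex $u$.

Each edge $uu'$ has $N$ helpers that earn nothing, of which $W_{uu'}$ work in period 2. The constraints are

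$$W_{uu'}\ge\pm(Y_u-Y_{u'}),\qquad\sum_{uu'}W_{uu'}\le(K-1)N .$$

The instance is feasible because all units may abstain. Set $\epsilon=1/(8m^2)$, and choose $N$ of polynomial magnitude such that $v<N/(2k+2)$.

Suppose that every cut has fewer than $K$ edges. By convexity, $\sum_{uu'}|Y_u-Y_{u'}|\le(K-1)N$ on $[0,N]^m$, so $\theta^{\rm DP}=mN$. The expected number of abstentions is then at most $N/(8m)$. By Markov's inequality, fewer than $N/(2m)$ units abstain with probability at least $3/4$.

Suppose instead that some cut has at least $K$ edges, and that fewer than $N/(2m)$ units abstain. With positive probability, exactly the participants on one side of this cut become active. Then $\sum_{uu'}|Y_u-Y_{u'}|\ge(K-\tfrac12)N$, whereas a violation of at most $v$ bounds this sum by $(K-1)N+(k+1)v$. This contradicts the choice of $N$. Hence at least $N/(2m)$ units abstain almost surely.

One simulation of period 1 therefore decides MAX-CUT with bounded error. □

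**Proof of Corollary 1.** Follow the respective policy until its next action would exceed the stated violation bound, and use a fallback from then on. This happens with probability at most $\delta$, so it costs at most $\delta n\bar r$ in expected reward.

For Theorem 1, take $\delta=1/N$ and use the oracle as the fallback. For Theorem 2, consider the one-period LP that assigns each unit a distribution over its admissible actions, subject to the $L$ capacities. It is feasible by assumption, and at a vertex at most $L$ units have fractional actions. Rounding these units causes a violation of at most $L$, which is within the bound. □
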